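\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\gap}{gap}

\title{Optimal inductive randomness predictors:\\ smoothing without randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Under the assumption of randomness (IID data),
  inductive conformal predictors are known to be strictly dominated
  by inductive randomness predictors.
  This paper determines how much of their conservativeness can be removed in this way.
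  With $m$ calibration examples and continuous scores,
  the error probability of an inductive conformal predictor
  falls short of the significance level by up to $1/(m+1)$.
  For the separation predictors, which are known to dominate it,
  the largest shortfall still exceeds $1/(\e(m+1))$.
  For every $m$ we construct an explicit deterministic dominating predictor
  that is valid under every IID distribution
  and whose largest shortfall is exactly $m!/(m+1)^{m+1}$,
  simultaneously for all score densities whose total variation is below a prescribed bound.
  No inductive randomness predictor improves on this exponentially small value
  under any distribution.
  We also explain why domination yields a large relative gain
  only at the smallest conformal p-values.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An inductive conformal predictor (ICP) with $m$ calibration examples
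outputs p-values that are multiples of $1/(m+1)$.
This makes it conservative at all other significance levels
and vacuous at the levels below $1/(m+1)$.
The usual remedy is smoothing \citep[Sect.~4.2.1]{Vovk/etal:2022},
which requires an external random number.
If the data are only assumed to be exchangeable,
there is no deterministic remedy that ignores the order of the examples,
since every valid predictor of this kind is of conformal type
(see \citealt{Tibshirani/etal:2026} for a recent account).

The assumption of randomness, according to which the examples are IID
(independent and identically distributed), leaves more room.
\citet{Nouretdinov/etal:2003} and \citet{Vovk:universality}
bounded what can be gained from it, the latter in terms of average e-values.
Then \citet{Vovk:IRP} defined inductive randomness predictors (IRPs)
and proved that ICPs are inadmissible in this wider class.
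His separation IRPs dominate ICPs and typically output strictly smaller p-values.
Their p-values, however, never fall below $m^m/(m+1)^{m+1}>1/(\e(m+1))$,
so a constant fraction of the conservativeness of ICPs survives.
Vovk pointed out that separation IRPs can themselves be improved
on a finite set of score sequences.
He asked whether there are better IRPs,
or else negative results explaining why the gain fades as the conformal p-value grows.

This paper addresses both parts of the question.
Define the \emph{gap} of a predictor under a given distribution
as the supremum, over all significance levels,
of the level minus the probability of error.
For continuous scores the gap of an ICP is $1/(m+1)$,
and that of a separation IRP exceeds $1/(\e(m+1))$.
Our main result is that, for every $m$, the smallest possible gap of an IRP is exactly
\begin{equation}\label{eq:kappa}
  \kappa_m
  :=
  \frac{m!}{(m+1)^{m+1}}
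  \sim
  \sqrt{2\pi/m}\;\e^{-m-1},
\end{equation}
and that it is attained by an explicit IRP dominating the ICP.
A single such IRP is optimal for all score densities
whose total variation is below a bound chosen in advance,
and it stays valid for all other distributions.
For $m=19$ the gap goes down from $5\%$ for the ICP,
and about $1.9\%$ or more for separation IRPs, to about $1.2\times10^{-9}$.
The number \eqref{eq:kappa} appears in \citet[Sect.~5]{Vovk:IRP}
as the largest probability of the finite set mentioned above,
and our lower bound is a direct consequence of that calculation.
What is new is that this accuracy can be reached at all significance levels at once.

The method is to replace the random number used in smoothing by a function of the data.
That idea is old:
\citet{Korn:1987}, for example, takes the number from the order of the observations.
An IRP is not allowed to use the order of the calibration examples.
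Nor can it simply use remote digits of their scores,
since these are far from uniform under some distributions.
We need a \emph{symmetric} function of $n$ observations
that is a p-variable under every IID distribution
and is almost uniformly distributed under a reference one.

The closest earlier work on this problem seems to be that of \citet{Pikhurko:2015}
on Tur\'an densities of hypergraphs.
In our language, he builds two increasing chains of symmetric events.
In the first, the largest IID probability grows in steps of at most $n!/n^n$,
but the distribution attaining it may change from step to step.
In the second, it is always attained by the uniform distribution,
and the steps are shown to be $o(1)$ as $n\to\infty$.
We need the accuracy of the first chain together with the fixed distribution of the second,
and we obtain both by a different, recursive, construction.

Section~\ref{sec:definitions} contains the definitions.
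The symmetric p-variables are constructed in Sect.~\ref{sec:peeling}.
In Sect.~\ref{sec:IRP} they are turned into IRPs,
which gives the main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main})
and a variant that outputs prediction intervals.
Section~\ref{sec:limits} is devoted to negative results,
and Sect.~\ref{sec:conclusion} lists open questions.
All proofs are in Appendix~\ref{app:proofs}.

We write $\N_0:=\{0,1,\dots\}$ and $\N_1:=\{1,2,\dots\}$.
The uniform distribution on $[0,1)$ is denoted by $U$,
and $\|Q-Q'\|:=\sup_E|Q(E)-Q'(E)|$.
A distribution is \emph{continuous} if it has no atoms.

\section{Inductive predictors and their gaps}
\label{sec:definitions}

We use the setting of \citet[Sect.~2]{Vovk:IRP} with real-valued scores.
Examples $z=(x,y)$ consist of an object and a label
and belong to a measurable space $\mathbf{Z}$.
We have a proper training sequence $z_1,\dots,z_l$,
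a calibration sequence $z_{l+1},\dots,z_{l+m}$ with $m\in\N_1$, and a test object.
Throughout the paper $N:=m+1$.
Completing the test object by a postulated label gives an example $z_{l+N}$.
An \emph{inductive nonconformity measure} is a measurable function $A:\mathbf{Z}^{l+1}\to\R$,
and it produces the \emph{scores}
\[
  \alpha_i:=A(z_1,\dots,z_l,z_{l+i}),
  \qquad i=1,\dots,N.
\]
Under randomness, and for the true test label,
the scores are IID given the proper training sequence.
Their common distribution will be denoted by $Q$.

A \emph{randomness p-variable} on $\Omega^n$
is a measurable function $P:\Omega^n\to[0,1]$
such that $Q^n(P\le\epsilon)\le\epsilon$
for all $\epsilon\in[0,1]$ and all distributions $Q$ on $\Omega$.
An \emph{aggregating p-variable} is a randomness p-variable on $\R^N$
that is \emph{calibration-invariant}, i.e., symmetric in its first $m$ arguments.
The IRP based on $A$ and an aggregating p-variable $P$
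assigns the p-value $P(\alpha_1,\dots,\alpha_N)$ to the postulated label.
Its prediction set at significance level $\epsilon$
consists of the labels whose p-values exceed $\epsilon$.
The ICP based on $A$ is obtained by taking
\[
  \Pi:=\frac{K+1}{N},
  \qquad\text{where }
  K:=\left|\{i\in\{1,\dots,m\}\mid\alpha_i\ge\alpha_N\}\right|,
\]
as the aggregating p-variable.
If $P\le\Pi$, then, whatever $A$ is,
the IRP \emph{dominates} the ICP:
its prediction sets are always subsets of those of the ICP.
We can therefore state all results in terms of aggregating p-variables.

The \emph{gap} of $P$ under $Q$ is
\[
  \gap(P,Q)
  :=
  \sup_{\epsilon\in(0,1)}
  \bigl(\epsilon-Q^N(P\le\epsilon)\bigr).
\]
It is the Kolmogorov distance between the distribution of the p-value and $U$.
It also bounds the room for further improvement.
Indeed, every aggregating p-variable $P'$ satisfies
\begin{equation}\label{eq:room}
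  Q^N(P'\le\epsilon)\le Q^N(P\le\epsilon)+\gap(P,Q)
\end{equation}
for all $\epsilon$.
In particular, if $P'\le P$, integration over $\epsilon$ shows
that the expectation of $P-P'$ is at most $\gap(P,Q)$.

For continuous $Q$, the variable $K$ is uniform on $\{0,\dots,m\}$,
and so $\gap(\Pi,Q)=1/N$.
The gap of any $P$ is at least $\inf P$.
For separation IRPs this gives the lower bound $m^m/N^N$
\citep[Sect.~5]{Vovk:IRP}.

\section{Peeling p-variables}
\label{sec:peeling}

In this section we define symmetric functions $\tau_n:[0,1)^n\to(0,1]$, $n\in\N_0$,
which are small when their arguments are spread very evenly.
The definition peels off the interval $[0,1/n)$,
examines the points that fall into it,
and treats the remaining points recursively.
It has two ingredients.

The first ingredient deals with the \emph{number} of points in $[0,1/n)$.
For $n\ge2$ let
\[
  w_j:=\binom{n}{j}\frac{(n-1)^{n-j}}{n^n},
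  \qquad
  T_j:=\sum_{i=1}^j i w_i,
  \qquad j=0,\dots,n.
\]
The $w_j$ form the binomial distribution with mean 1,
so $0=T_0<T_1<\dots<T_n=1$.
For $t\in[0,1]$ set
\begin{equation}\label{eq:f}
  \begin{aligned}
    f_j(t)
    &:=
    \min\left\{1,\max\left\{0,\frac{t-T_{j-1}}{jw_j}\right\}\right\},
    \qquad j=1,\dots,n,\\
    f_0(t)
    &:=
    \frac{1}{w_0}\sum_{j=2}^n(j-1)w_jf_j(t).
  \end{aligned}
\end{equation}
The dependence of $w_j$, $T_j$, and $f_j$ on $n$ is suppressed.
Each $f_j$, including $f_0$, is continuous and non-decreasing,
with $f_j(0)=0$ and $f_j(1)=1$.
These functions are classical:
$f_j(t)$ is the probability that the unbiased two-sided test of level $1-t$
accepts the success probability $1/n$ after seeing $j$ successes in $n$ trials
\citep[Sect.~4.2]{Lehmann/Romano:2005}.

The second ingredient deals with the \emph{positions} of those points.
For $j\in\N_1$ and $d\in\N_0$,
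divide $[0,1)$ into $j2^d$ equal half-open intervals.
Let $D_{j,d}$ be the set of all $v\in[0,1)^j$
whose coordinates lie in $j$ different intervals, and let
\[
  \pi_{j,d}:=U^j(D_{j,d})=\prod_{i=0}^{j-1}\left(1-\frac{i}{j2^d}\right).
\]
Put $D_{j,-1}:=\emptyset$ and $\pi_{j,-1}:=0$.
The sets $D_{j,d}$ increase with $d$, and $\pi_{j,d}\to1$ as $d\to\infty$.

Now set $\tau_0:=1$ and $\tau_1:=1$.
For $n\ge2$ and $u\in[0,1)^n$, compute $\tau_n(u)$ as follows.
\begin{enumerate}
\item
  Let $J$ be the number of $i$ with $u_i<1/n$.
  Rescale these coordinates by $u_i\mapsto nu_i$, obtaining $v\in[0,1)^J$.
  Rescale the others by $u_i\mapsto(nu_i-1)/(n-1)$, obtaining $u'\in[0,1)^{n-J}$.
\item
  If $J=0$, set $S:=\tau_n(u')$.
  If $J\ge1$, find the smallest $d$ with $v\in D_{J,d}$ and set
  \[
    S:=\pi_{J,d-1}+(\pi_{J,d}-\pi_{J,d-1})\,\tau_{n-J}(u');
  \]
  if there is no such $d$ (two coordinates of $v$ coincide), set $S:=1$.
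\item
  Output $\tau_n(u):=\min\{t\in[0,1]\mid f_J(t)\ge S\}$.
\end{enumerate}
A call with $J=0$ will be called \emph{idle}.
It multiplies $1-\min_iu_i\in(0,1]$ by $n/(n-1)$,
so only finitely many consecutive calls can be idle.
Hence the recursion terminates for every $u$,
and it defines a symmetric measurable function with values in $(0,1]$.

Set $\beta_n:=n!/n^n$, with $\beta_0:=1$.
The next proposition, proved in Sect.~\ref{app:peeling}, is the technical core of the paper.

\begin{proposition}\label{prop:peeling}
  Let $n\in\N_1$.
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item
    The function $\tau_n$ is a randomness p-variable on $[0,1)^n$.
  \item
    If $n\ge2$ and the coordinates of $u$ are distinct, then $\tau_n(u)<1$.
  \item
    For all $t\in[\beta_n,1]$,
    \[
      U^n(\tau_n\le t)\ge t-0.999\,\beta_n.
    \]
    In particular, $U^n(\tau_n\le t)\ge t-\beta_n$ for all $t\in[0,1]$.
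  \end{enumerate}
\end{proposition}

For example, $\tau_2(u_1,u_2)=1-2^{-i}$
if the binary expansions of $u_1$ and $u_2$ first differ in position $i$.
For any $n$, we have $\tau_n=\beta_n$
when each interval $[(i-1)/n,i/n)$ contains exactly one point.

No numerical optimization is needed to compute $\tau_n$.
For uniform data each call is idle with probability less than $1/\e$,
so the expected depth of the recursion is less than $1.6\,n$.

\section{Peeling inductive randomness predictors}
\label{sec:IRP}

Fix a measurable function $h:\R\to[0,1)$.
The \emph{peeling IRP} based on $A$ and $h$ outputs the p-values
\begin{equation}\label{eq:P}
  P_h(\alpha_1,\dots,\alpha_N)
  :=
  \frac{K+\tau_N\bigl(h(\alpha_1),\dots,h(\alpha_N)\bigr)}{N}.
\end{equation}
In the absence of ties,
this is the smoothed conformal p-value with $\tau_N$ in place of the random number.
We write $Qh^{-1}$ for the distribution of $h(\alpha)$ when $\alpha\sim Q$.

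\begin{theorem}\label{thm:main}
  Let $m\in\N_1$, and let $\kappa_m$ be given by \eqref{eq:kappa}.
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item
    For every $h$, the function $P_h$ is an aggregating p-variable, and $P_h\le\Pi$.
    The inequality is strict whenever $h(\alpha_1),\dots,h(\alpha_N)$ are distinct.
  \item
    For every $h$ and every continuous $Q$,
    \[
      \gap(P_h,Q)
      \le
      \max\left\{\kappa_m,\;0.999\,\kappa_m+\|Qh^{-1}-U\|\right\}.
    \]
  \item
    For every aggregating p-variable $P$ and every $Q$,
    we have $\gap(P,Q)\ge\kappa_m$.
  \end{enumerate}
\end{theorem}

If $h$ is the distribution function of $Q$ reduced modulo 1, then $Qh^{-1}=U$.
Therefore,
\[
  \min_P\gap(P,Q)=\kappa_m
  \qquad\text{for every continuous }Q,
\]
and requiring $P$ to dominate $\Pi$ does not increase the minimum.

Because of the factor $0.999$, the minimum can be attained without knowing $Q$.
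For $M>0$ let $h_M(\alpha)$ be the fractional part of $M\alpha$.
It is almost uniform for large $M$ by Poincar\'e's roulette argument
\citep[Sect.~II.8]{Feller:1971}.
Let $\mathcal{Q}_V$ be the class of distributions having a density
whose total variation over $\R$ is at most $V$.
It contains, for instance, all unimodal densities bounded by $V/2$.

\begin{corollary}\label{cor:main}
  Let $V>0$ and $M\ge500V/\kappa_m$.
  The peeling IRP based on $A$ and $h_M$ dominates the ICP based on $A$.
  For every continuous $Q$ we have $P_{h_M}<\Pi$ almost surely,
  and for every $Q\in\mathcal{Q}_V$,
  \[
    \gap(P_{h_M},Q)=\min_P\gap(P,Q)=\frac{m!}{(m+1)^{m+1}}.
  \]
\end{corollary}

The theorem and the corollary are proved in Sect.~\ref{app:main}.
Table~\ref{tab:gaps} compares the gaps numerically.
The comparison with separation IRPs is one of distributions, in the sense of \eqref{eq:room}.
We do not claim that the peeling p-value is the smaller of the two on every data sequence.

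\begin{table}
  \caption{Approximate gaps for several calibration sizes $m$,
    under the assumptions of Corollary~\ref{cor:main}.
    The entries for separation IRPs are lower bounds.}
  \label{tab:gaps}
  \begin{center}
  \small
  \begin{tabular}{lccccc}
    $m$            & 2     & 4      & 9                  & 19                 & 99\\
    \midrule
    ICP            & 0.333 & 0.2    & 0.1                & 0.05               & 0.01\\
    separation IRP & 0.148 & 0.0819 & 0.0387             & 0.0188             & 0.0036\\
    peeling IRP    & 0.074 & 0.0077 & $3.6\times10^{-5}$ & $1.2\times10^{-9}$ & $9.3\times10^{-45}$
  \end{tabular}
  \end{center}
\end{table}

\begin{remark}
  Exact optimality involves scores known to at least of the order of $m$ binary digits.
  Validity and domination need no such precision,
  since Theorem~\ref{thm:main}(i) also covers rounded scores.
  For an arbitrary $M>0$ and $Q\in\mathcal{Q}_V$,
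  the proof of Corollary~\ref{cor:main} gives
  $\gap(P_{h_M},Q)\le\kappa_m+V/(2M)$.
\end{remark}

\subsection*{Prediction intervals and false labels}

The p-value \eqref{eq:P} oscillates as a function of the test score,
so the prediction sets may be disconnected.
This can be avoided by applying $\tau$ to calibration scores only.
Split them into the $K$ scores that are at least $\alpha_N$
and the $m-K$ scores that are below $\alpha_N$.
Take the larger group (the second one if the sizes are equal),
apply $h$ to its elements,
and let $\theta$ be the value of $\tau_{\max(K,m-K)}$ on the result.
Set
\[
  P^{\circ}_h:=\frac{K+\theta}{N}.
\]
We compare this with the smoothed conformal p-value $\tilde\Pi:=(K+\xi)/N$,
where $\xi\sim U$ is independent of the data.

\begin{proposition}\label{prop:interval}
  For every $h$, the function $P^{\circ}_h$ is an aggregating p-variable,
  satisfies $P^{\circ}_h\le\Pi$, and is non-increasing in $\alpha_N$.
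  Suppose that $\alpha_1,\dots,\alpha_m$ are IID with distribution $Q\in\mathcal{Q}_V$
  and that $\alpha_N$ is any fixed number.
  Then, for all $M>0$ and $\epsilon\in(0,1)$,
  \begin{equation}\label{eq:interval}
    0
    \le
    \Prob(\tilde\Pi\le\epsilon)-\Prob(P^{\circ}_{h_M}\le\epsilon)
    \le
    \beta_{\max(k,m-k)}\,\Prob(K=k)+\frac{mV}{2M},
  \end{equation}
  where $k:=\lfloor N\epsilon\rfloor$.
\end{proposition}

The proof is given in Sect.~\ref{app:interval}.
In regression with the scores $|y-\hat g(x)|$, where $\hat g$ is a point predictor,
the prediction sets of this IRP are intervals centred at the point prediction.
By \eqref{eq:interval}, for large enough $M$ each label, true or false,
is excluded with the same probability as by the smoothed ICP,
up to an error that is exponentially small in $m$.
Take, for example, a false label whose score exceeds all calibration scores almost surely.
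For every $\lambda>1$, its conformal p-value is improved by a factor of at least $\lambda$
with probability at least $1/\lambda-\beta_m-mV/(2M)$.
For $\lambda\ge\e$, a separation IRP never achieves such an improvement.

\section{Limits of inductive randomness prediction}
\label{sec:limits}

Peeling IRPs have three features that one might hope to remove.
They gain less than $1/N$ over the conformal p-value,
they are not monotone in the calibration scores,
and their optimality requires a restriction on $Q$ such as $Q\in\mathcal{Q}_V$.
This section shows that all three are unavoidable.
The proofs are in Sects.~\ref{app:barrier}--\ref{app:Ramsey}.

\begin{proposition}\label{prop:barrier}
  Let $P\le\Pi$ be an aggregating p-variable, and let $Q$ and $Q'$ be continuous.
  Then, for all $k\in\{0,\dots,m\}$ and $t\in[0,1]$,
  \begin{equation}\label{eq:barrier}
    Q^N\left(P\le\frac{k+t}{N}\;\middle|\;K=k\right)\le t.
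  \end{equation}
  Moreover, $P>K/N$ almost surely under $Q^m\times Q'$.
\end{proposition}

Here $Q'$ may be the distribution of the score of a false label.
Thus the bound $P/\Pi>K/(K+1)$, which \citet{Vovk:IRP} observed for separation IRPs,
holds almost surely for every $P\le\Pi$.
This is why the relative gain fades as $K$ grows.

A similar conclusion holds on every data sequence, and without domination, for monotone IRPs.
Call $P$ \emph{monotone} if it is non-decreasing in each calibration score.
ICPs and separation IRPs have this property.

\begin{proposition}\label{prop:monotone}
  Every monotone aggregating p-variable satisfies, everywhere,
  \begin{equation}\label{eq:monotone}
    P
    \ge
    \max_{p\in[0,1]}\sum_{k=0}^K\binom{m}{k}p^{k+1}(1-p)^{m-k}
    \ge
    \Pi\,\max\left\{\frac1\e,\left(1-(K+1)^{-1/3}\right)^2\right\}.
  \end{equation}
\end{proposition}

The middle expression is the p-value of the binary IRP of \citet[Sect.~3]{Vovk:IRP},
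which therefore bounds all monotone IRPs from below.
The factor $\e$, obtained in \citet{Vovk:universality} for e-values on average,
thus holds pointwise for monotone p-values.
In particular, the gap of a monotone IRP is at least $1/(\e N)$.

\begin{proposition}\label{prop:Ramsey}
  Every aggregating p-variable $P$ satisfies
  \[
    \sup_{V>0}\,\sup_{Q\in\mathcal{Q}_V}\gap(P,Q)\ge\frac1N.
  \]
\end{proposition}

So the bound $V$ in Corollary~\ref{cor:main} can be arbitrarily large
but cannot be dropped.
Over the class of all continuous distributions the ICP, although inadmissible, is minimax.

\section{Conclusion}
\label{sec:conclusion}

For continuous scores, the assumption of randomness allows a deterministic predictor
to remove all but a fraction $(m+1)!/(m+1)^{m+1}$ of the gap of an ICP
while dominating it, and no IRP can remove more.
By \eqref{eq:room}, peeling IRPs are within $\kappa_m$ of being admissible
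under each $Q\in\mathcal{Q}_V$.
We have not shown that they are admissible,
and it would be interesting to find an explicit admissible IRP with the same gap.

Two further questions remain open.
The first is the exact smallest gap among the IRPs that are non-increasing in the test score,
for which Proposition~\ref{prop:interval} gives only an exponentially small upper bound.
The second is the smallest gap when the scores take finitely many values.
Peeling IRPs are valid in that case, but Theorem~\ref{thm:main}(ii) does not apply.

\begin{thebibliography}{99}

\bibitem[Correa et~al.(2019)]{Correa/etal:2019}
J.~Correa, P.~D\"utting, F.~Fischer, and K.~Schewior.
Prophet inequalities for i.i.d.\ random variables from an unknown distribution.
In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2019.

\bibitem[Feller(1971)]{Feller:1971}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~2.
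Wiley, second edition, 1971.

\bibitem[Korn(1987)]{Korn:1987}
E.~L. Korn.
Data-based randomized confidence intervals for discrete distributions.
\emph{Communications in Statistics: Theory and Methods}, 16, 1987.

\bibitem[Lehmann and Romano(2005)]{Lehmann/Romano:2005}
E.~L. Lehmann and J.~P. Romano.
\emph{Testing Statistical Hypotheses}.
Springer, third edition, 2005.

\bibitem[Lov\'asz and Vempala(2007)]{Lovasz/Vempala:2007}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures and Algorithms}, 30:307--358, 2007.

\bibitem[Moran et~al.(1985)]{Moran/etal:1985}
S.~Moran, M.~Snir, and U.~Manber.
Applications of Ramsey's theorem to decision tree complexity.
\emph{Journal of the ACM}, 32:938--949, 1985.

\bibitem[Nouretdinov et~al.(2003)]{Nouretdinov/etal:2003}
I.~Nouretdinov, V.~V'yugin, and A.~Gammerman.
Transductive Confidence Machine is universal.
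In \emph{Algorithmic Learning Theory (ALT 2003)}. Springer, 2003.

\bibitem[Pikhurko(2015)]{Pikhurko:2015}
O.~Pikhurko.
The maximal length of a gap between $r$-graph Tur\'an densities.
arXiv:1504.00769, 2015.

\bibitem[Tibshirani et~al.(2026)]{Tibshirani/etal:2026}
R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas.
Conformal prediction through the lens of hypothesis testing:
universality, impossibility, and optimality.
arXiv:2608.27310, 2026.

\bibitem[Vovk(2025a)]{Vovk:IRP}
V.~Vovk.
Inductive randomness predictors: beyond conformal.
arXiv:2503.02803, 2025a.

\bibitem[Vovk(2025b)]{Vovk:universality}
V.~Vovk.
Universality of conformal prediction under the assumption of randomness.
arXiv:2502.19254, 2025b.

\bibitem[Vovk et~al.(2022)]{Vovk/etal:2022}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, second edition, 2022.

\end{thebibliography}

\appendix
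\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:peeling}}
\label{app:peeling}

The constants $\tau_0$ and $\tau_1$ are p-variables,
and the proposition is trivial for $n=1$.
Let $n\ge2$.
We start from three consequences of the definitions.
First,
\begin{equation}\label{eq:inverse}
  \tau_n(u)\le t
  \iff
  S\le f_J(t).
\end{equation}
Second, the two lines of \eqref{eq:f} give
$\sum_{j=1}^n jw_jf_j(t)=t$ and the first of the equalities
\begin{equation}\label{eq:balance}
  \sum_{j=0}^n(j-1)w_jf_j(t)=0,
  \qquad
  \sum_{j=0}^n w_jf_j(t)=t;
\end{equation}
the other follows by subtraction.
Third, for $j\ge1$ each $r\in[0,1)$ can be written as
\begin{equation}\label{eq:representation}
  r=\pi_{j,d-1}+(\pi_{j,d}-\pi_{j,d-1})s,
  \qquad s\in[0,1),
\end{equation}
where $d\in\N_0$ is determined by $\pi_{j,d-1}\le r<\pi_{j,d}$.
On the event $J=j$,
\begin{equation}\label{eq:S}
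  S\le r
  \iff
  v\in D_{j,d-1}
  \text{ or }
  \bigl(v\in D_{j,d}\setminus D_{j,d-1}\text{ and }\tau_{n-j}(u')\le s\bigr).
\end{equation}

\subsubsection*{Part (i)}

Fix $t$, write $f_j$ for $f_j(t)$, and let
$H(q):=\sum_{j=0}^n\binom nj q^j(1-q)^{n-j}f_j$.
For $q\in(0,1)$,
\[
  \frac{H'(q)}{n(1-q)^{n-1}}
  =
  \sum_{j=0}^{n-1}\binom{n-1}{j}(f_{j+1}-f_j)\left(\frac{q}{1-q}\right)^j.
\]
The right-hand side is non-increasing in $q$ because $f_1\ge f_2\ge\dots\ge f_n$.
We also have
\[
  q(1-q)H'(q)=\sum_{j=0}^n\binom nj q^j(1-q)^{n-j}(j-nq)f_j,
\]
which vanishes at $q=1/n$ by \eqref{eq:balance}.
Hence $H$ attains its maximum at $1/n$:
\begin{equation}\label{eq:unbiased}
  H(q)\le H(1/n)=t,
  \qquad q\in[0,1].
\end{equation}

We argue by induction on $n$.
Let $u\sim R^n$ for an arbitrary distribution $R$ on $[0,1)$.
Given $J=j$, the vectors $v$ and $u'$ are independent, and each has IID coordinates.

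Suppose $j\ge1$.
The conditional probability of $v\in D_{j,d}$
is $j!$ times the $j$th elementary symmetric polynomial
in the probabilities of the $j2^d$ intervals.
By Maclaurin's inequality it is largest when these probabilities are equal,
so it is at most $\pi_{j,d}$.
By \eqref{eq:representation}, \eqref{eq:S}, and the inductive hypothesis for $\tau_{n-j}$,
\begin{equation}\label{eq:conditional}
  \Prob(S\le r\mid J=j)
  \le
  (1-s)\Prob(v\in D_{j,d-1}\mid J=j)+s\,\Prob(v\in D_{j,d}\mid J=j)
  \le r.
\end{equation}
The resulting bound also holds for $r=1$.

To handle $J=0$, let $I(u)$ be the number of idle calls
preceding the first non-idle call in the computation of $\tau_n(u)$.
We claim that, for all $i\in\N_0$,
\begin{equation}\label{eq:idle}
  R^n(\tau_n\le t,\ I<i)\le t
  \qquad\text{for all }R\text{ and }t.
\end{equation}
This is trivial for $i=0$.
Suppose it holds for $i$, and consider the event $\{\tau_n\le t,\ I<i+1\}$.
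On $J=0$ it coincides with $\{\tau_n(u')\le f_0(t),\ I(u')<i\}$,
so its conditional probability is at most $f_0(t)$.
Given $J=j\ge1$, its probability is at most $f_j(t)$
by \eqref{eq:inverse} and \eqref{eq:conditional}.
Since $J$ is binomial with parameters $n$ and $q:=R([0,1/n))$,
the probability of the event is at most $H(q)\le t$.
This proves \eqref{eq:idle}.
As $I$ is finite everywhere, letting $i\to\infty$ gives part~(i).

\subsubsection*{Part (ii)}

If $1\le J<n$, then $\tau_n(u)\le T_J<1$.
In the other cases it suffices to show that $S<1$,
since $f_J$ is continuous and $f_J(1)=1$.
If $J=n$, then $S=\pi_{n,d}<1$ for some $d$.
If $J=0$, then $S=\tau_n(u')<1$ by induction on $I(u)$.

\subsubsection*{Part (iii)}

\emph{A recursion.}
Let $g_n(t):=t-U^n(\tau_n\le t)$.
It takes values in $[0,1]$ by part~(i), and $g_n(0)=0$.
Under $U^n$ we have $\Prob(J=j)=w_j$,
and given $J$ the vectors $v$ and $u'$ are independent and uniform.
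For $t\in[0,1)$ find $j\ge1$ with $t\in[T_{j-1},T_j)$,
and let $d$ and $s$ represent $r:=f_j(t)$ as in \eqref{eq:representation}.
By \eqref{eq:inverse} and \eqref{eq:balance},
\[
  g_n(t)=\sum_{i=0}^n w_i\bigl(f_i(t)-\Prob(S\le f_i(t)\mid J=i)\bigr).
\]
For $i\notin\{0,j\}$ we have $f_i(t)\in\{0,1\}$,
and the $i$th term vanishes because $0<S\le1$.
Using \eqref{eq:S} for the $j$th term, we obtain
\begin{equation}\label{eq:g}
  g_n(t)=w_0\,g_n(f_0(t))+w_j(\pi_{j,d}-\pi_{j,d-1})\,g_{n-j}(s).
\end{equation}
Here $f_0(t)<1$, since $f_n(t)<1$.

\medskip\noindent
\emph{Rescaling.}
Put $X_n:=1/\beta_n$, so that $X_0=X_1=1$ and $X_2=2$.
For $n\ge2$ the ratio
\[
  \frac{X_n}{X_{n-1}}=\left(1+\frac1{n-1}\right)^{n-1}=\frac1{w_1}
\]
is at least 2 and increases with $n$.
For $t<T_1=w_1$ we have $j=1$ and $f_0(t)=0$,
and \eqref{eq:g} becomes $g_n(t)=w_1g_{n-1}(t/w_1)$.
Therefore there is a single function $\rho:[0,\infty)\to[0,\infty)$ such that
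\[
  \rho(x)=X_n\,g_n(x/X_n)
  \qquad\text{for all }n\in\N_0\text{ and }x\in[0,X_n).
\]
It satisfies $\rho(x)=x$ on $[0,1)$.
Since $g_n(1)=0$, it remains to prove that $\rho\le0.999$ on $[1,\infty)$.

For $n\ge2$ call $[X_{n-1},X_n)$ the $n$th \emph{block}.
Divide it into the \emph{head} $[X_{n-1},\frac32X_{n-1})$
and the \emph{tail} $[\frac32X_{n-1},X_n)$.
If $x=X_nt$ is in the $n$th block, then $j\ge2$, and \eqref{eq:g} reads
\begin{equation}\label{eq:rho}
  \rho(x)=c_n\,\rho(X_nf_0(t))+(\pi_{j,d}-\pi_{j,d-1})\,b_{n,j}\,\rho(X_{n-j}s),
\end{equation}
where
\[
  c_n:=\left(1-\frac1n\right)^n<\frac1\e<0.3679,
  \qquad
  b_{n,j}:=\frac{w_jX_n}{X_{n-j}}
  =\frac1{j!}\left(\frac{n-1}{n-j}\right)^{n-j}
  \le\frac{\e^{j-1}}{j!}
\]
(the power is understood to be 1 when $j=n$).
Since $2w_2=w_1$, we have $f_2(t)=x/X_{n-1}-1$ for $t\in[T_1,T_2)$.
As $\pi_{2,0}=1/2$, the head is exactly the part of the block where $j=2$ and $d=0$.

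Fix $n^*\ge2$ and let $\mu$ be the supremum of $\rho$ over $[0,X_{n^*})$.
Then $1\le\mu\le X_{n^*}$.
From now on we consider only blocks with $n\le n^*$,
so all arguments of $\rho$ in \eqref{eq:rho} are below $X_{n^*}$.

\medskip\noindent
\emph{Tails.}
On a tail the coefficient $(\pi_{j,d}-\pi_{j,d-1})b_{n,j}$ is less than $0.455$.
There are four cases.
\begin{itemize}
\item
  If $j=2$, then $d\ge1$ and $\pi_{2,d}-\pi_{2,d-1}=2^{-d-1}\le1/4$.
  The coefficient is at most $\e/8<0.34$.
\item
  If $j=3$, the sequence $\pi_{3,d}$ starts with $2/9$, $5/9$, $55/72$,
  so all its increments are at most $1/3$.
  The coefficient is at most $\e^2/18<0.42$.
\item
  If $j=4$, the sequence $\pi_{4,d}$ starts with $3/32$, $105/256$, $1365/2048$,
  so all its increments are less than $1/2$.
  The coefficient is at most $\e^3/48<0.42$.
\item
  If $j\ge5$, the coefficient is at most $\e^{j-1}/j!\le\e^4/120<0.455$.
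\end{itemize}
Consequently,
\begin{equation}\label{eq:tail}
  \rho\le(0.3679+0.455)\mu<0.823\,\mu
  \qquad\text{on every tail}.
\end{equation}

\medskip\noindent
\emph{Heads.}
A point of the $n$th head has the form $x=X_{n-1}(1+s/2)$ with $s\in[0,1)$,
and there $f_2(t)=s/2$ and $f_0(t)=w_2s/(2w_0)$.
So \eqref{eq:rho} becomes
\begin{equation}\label{eq:head}
  \rho(x)=a_n\,\rho(y)+c_n\,\rho(\gamma_ny),
  \qquad y:=X_{n-2}s,
\end{equation}
where
\[
  a_n:=\frac{b_{n,2}}2=\frac14\left(\frac{n-1}{n-2}\right)^{n-2}<\frac\e4<0.6796,
  \qquad
  \gamma_n:=\frac{a_n}{c_n}.
\]
Both $a_n$ and $c_n$ increase with $n$, and $a_5+c_5=16/27+(4/5)^5<0.921$.
Hence
\begin{equation}\label{eq:small}
  \rho\le0.921\,\mu
  \qquad\text{on the heads with }n\le5.
\end{equation}
For large $n$ the sum $a_n+c_n$ exceeds 1,
so we have to show that $\rho(y)$ and $\rho(\gamma_ny)$ cannot both be close to $\mu$.

Let $n\ge6$.
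Then
\begin{equation}\label{eq:gamma}
  1.65<\gamma_n<1.85.
\end{equation}
The lower bound follows from $\gamma_n>\e a_6=625\e/1024$.
For the upper bound, put $z:=1/(n-1)$ and note that
\[
  \ln(4\gamma_n)
  =\frac{(1+z)\ln(1+z)-(1-z)\ln(1-z)}{z}
  =\frac1z\int_0^z\bigl(2+\ln(1-\zeta^2)\bigr)\,\mathrm{d}\zeta
  <2,
\]
so that $\gamma_n<\e^2/4$.
We claim that, in \eqref{eq:head},
\begin{equation}\label{eq:claim}
  \rho(y)\le0.928\,\mu
  \qquad\text{or}\qquad
  \gamma_ny\text{ lies in a tail}.
\end{equation}
The following cases cover all possibilities.
\begin{itemize}
\item
  If $y\le0.928$, then $\rho(y)=y\le0.928\,\mu$.
\item
  If $0.928<y<1$, then $\gamma_ny\in[3/2,2)$ by \eqref{eq:gamma}.
  This is the tail of the block $[X_1,X_2)$.
\item
  If $y$ lies in a tail, or in the $k$th head with $k\le5$,
  use \eqref{eq:tail} or \eqref{eq:small}.
\item
  Let $y=X_{k-1}(1+s'/2)$ lie in the $k$th head with $k\ge6$.
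  Then $\gamma_ny>\frac32X_{k-1}$,
  so $\gamma_ny$ is in the $k$th tail unless $\gamma_ny\ge X_k$.
  In the latter case
  \[
    1+\frac{s'}2\ge\frac{X_k}{\gamma_nX_{k-1}}>\frac{(6/5)^5}{1.85}>1.34,
  \]
  and so
  \[
    1>s'>0.68>\frac32\cdot\frac{27}{64}\ge\frac32\cdot\frac{X_{k-3}}{X_{k-2}}.
  \]
  Thus $X_{k-2}s'$ lies in the $(k-2)$th tail.
  Applying \eqref{eq:head} at the point $y$, with $k$ in place of $n$,
  and using \eqref{eq:tail}, we obtain
  \[
    \rho(y)\le(0.6796\cdot0.823+0.3679)\mu<0.928\,\mu.
  \]
\end{itemize}
This proves \eqref{eq:claim}.
By \eqref{eq:head}, \eqref{eq:claim}, and \eqref{eq:tail},
on every head with $n\ge6$,
\[
  \rho
  \le
  \max\{0.6796\cdot0.928+0.3679,\ 0.6796+0.3679\cdot0.823\}\,\mu
  <0.999\,\mu.
\]

We have shown that $\rho\le0.999\,\mu$ on the whole of $[1,X_{n^*})$.
Hence $\mu\le\max\{1,0.999\,\mu\}$, and since $\mu$ is finite, $\mu=1$.
As $n^*$ was arbitrary, $\rho\le0.999$ on $[1,\infty)$, which proves part~(iii).

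\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
\label{app:main}

Write $\tau$ for $\tau_N(h(\alpha_1),\dots,h(\alpha_N))$.
Calibration invariance and the inequality $P_h\le\Pi$ are clear,
and the claim about strict inequality is Proposition~\ref{prop:peeling}(ii).

Let $\epsilon=(k+t)/N$ with $k\in\{0,\dots,m\}$ and $t\in[0,1)$.
Since $\tau\in(0,1]$,
\[
  P_h\le\epsilon
  \iff
  K<k+1_{\{\tau\le t\}}.
\]
Condition on the multiset of all $N$ scores, which determines $\tau$.
Under $Q^N$ the test score is then a uniformly chosen element of the multiset.
So for each $i\in\{0,\dots,N\}$ the conditional probability of $K<i$ is at most $i/N$,
with equality if the scores are distinct.
With $R:=Qh^{-1}$, this gives
\begin{equation}\label{eq:error}
  Q^N(P_h\le\epsilon)\le\frac{k+R^N(\tau_N\le t)}{N},
\end{equation}
with equality for continuous $Q$.
The right-hand side is at most $\epsilon$ by Proposition~\ref{prop:peeling}(i).
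This completes the proof of part~(i).

For continuous $Q$, the equality in \eqref{eq:error} means that
\[
  \epsilon-Q^N(P_h\le\epsilon)=\frac{t-R^N(\tau_N\le t)}{N}.
\]
If $t<\beta_N$, this is less than $\beta_N/N=\kappa_m$.
If $t\ge\beta_N$, it is at most $0.999\,\kappa_m+\|R-U\|$,
by Proposition~\ref{prop:peeling}(iii) and the inequality $\|R^N-U^N\|\le N\|R-U\|$.
This proves part~(ii).

For part~(iii) we follow the calculation in \citet[Sect.~5]{Vovk:IRP}.
Fix $\alpha\in\R^N$ and draw indices $i_1,\dots,i_N$
independently and uniformly from $\{1,\dots,N\}$.
The sequence $(\alpha_{i_1},\dots,\alpha_{i_N})$ is IID.
With probability $m!/N^N=\kappa_m$, the indices are distinct and $i_N=N$,
in which case $P(\alpha_{i_1},\dots,\alpha_{i_N})=P(\alpha)$.
Since $P$ is a p-variable, $P(\alpha)\ge\kappa_m$.
Thus $\gap(P,Q)\ge\inf P\ge\kappa_m$ for every $Q$.

We turn to the corollary.
Let $Q\in\mathcal{Q}_V$ have a density $q$ of total variation at most $V$, and let $a\in\R$.
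Define $Q_a$ as the distribution whose density is obtained by averaging $q$
over each cell $[a+i/M,a+(i+1)/M)$, $i\in\mathbb{Z}$.
On a cell the two densities differ by at most the oscillation of $q$ over that cell,
and these oscillations sum to at most $V$.
So the $L^1$ distance between the densities is at most $V/M$, that is,
\begin{equation}\label{eq:average}
  \|Q-Q_a\|\le\frac{V}{2M}.
\end{equation}
The function $h_M$ maps the uniform distribution on any interval of length $1/M$ to $U$.
Hence $Q_ah_M^{-1}=U$ and $\|Qh_M^{-1}-U\|\le V/(2M)\le0.001\,\kappa_m$.
Parts (ii) and (iii) of the theorem now give the value of the gap.
Finally, the preimage of each point under $h_M$ is countable,
so for any continuous $Q$ the values $h_M(\alpha_i)$ are almost surely distinct,
and part~(i) applies.

\subsection{Proof of Proposition~\ref{prop:interval}}
\label{app:interval}

Calibration invariance and the inequality $P^{\circ}_h\le\Pi$ are clear.
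The first group consists of the $K$ largest calibration scores,
so $\theta$ depends on $\alpha_N$ only through $K$.
Since $\theta\in(0,1]$, the sum $K+\theta$ increases with $K$,
and therefore it is non-increasing in $\alpha_N$.

Let $Q$ be arbitrary for the moment.
Fix $\alpha_N=a$ and write $\epsilon=(k+t)/N$ with $t\in[0,1)$.
Then
\begin{equation}\label{eq:difference}
  \Prob(\tilde\Pi\le\epsilon)-\Prob(P^{\circ}_h\le\epsilon)
  =
  t\,\Prob(K=k)-\Prob(K=k,\ \theta\le t).
\end{equation}
Given the set $\{i\le m\mid\alpha_i\ge a\}$, the scores within each group are IID.
By Proposition~\ref{prop:peeling}(i), the expression \eqref{eq:difference} is nonnegative.
Averaging over $a\sim Q$ gives
\[
  Q^N(P^{\circ}_h\le\epsilon)
  \le
  (1-t)\,Q^N(K<k)+t\,Q^N(K<k+1)
  \le\epsilon,
\]
so $P^{\circ}_h$ is an aggregating p-variable.

Now let $Q\in\mathcal{Q}_V$ and $h=h_M$,
and replace $Q$ by the distribution $Q_a$ of Sect.~\ref{app:main}.
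This does not change the distribution of $K$, because $a$ is an endpoint of a cell.
By \eqref{eq:average}, it changes the last probability in \eqref{eq:difference}
by at most $mV/(2M)$.
Under $Q_a^m$, the values $h_M(\alpha_i)$ are IID uniform
and independent of the cells containing the scores,
hence independent of the split into two groups.
So under $Q_a^m$ the expression \eqref{eq:difference} equals
$\Prob(K=k)\bigl(t-U^n(\tau_n\le t)\bigr)$ with $n:=\max(k,m-k)$.
Proposition~\ref{prop:peeling}(iii) completes the proof of \eqref{eq:interval}.

\subsection{Proof of Proposition~\ref{prop:barrier}}
\label{app:barrier}

Since $P\le\Pi$, the event $E:=\{P\le(k+t)/N\}$ contains $\{K<k\}$.
Under $Q^N$ the variable $K$ is uniform on $\{0,\dots,m\}$, so
\[
  \frac{k+t}{N}\ge Q^N(E)\ge\frac kN+\frac1N\,Q^N(E\mid K=k),
\]
which is \eqref{eq:barrier}.
Taking $t=0$ shows that $P>K/N$ almost surely under $Q^N$ for every continuous $Q$.
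Apply this to $(Q+Q')/2$,
and note that $Q^m\times Q'$ is absolutely continuous with respect to $((Q+Q')/2)^N$.

\subsection{Proof of Proposition~\ref{prop:monotone}}
\label{app:monotone}

Fix $\alpha\in\R^N$, which determines $K$ and $\Pi$, and choose $a<\min_i\alpha_i$.
Generate $N$ independent scores,
each equal to $\alpha_N$ with probability $p$ and to $a$ otherwise.
Suppose that the last of them equals $\alpha_N$ and at most $K$ of the others do.
After a permutation, the new calibration scores
are then coordinatewise at most $\alpha_1,\dots,\alpha_m$,
and so the new p-value is at most $P(\alpha)$.
Since $P$ is a p-variable, this event has probability at most $P(\alpha)$.
This is the first inequality in \eqref{eq:monotone}.

If $K=m$, the second inequality follows by taking $p=1$.
If $K<m$, the sum in \eqref{eq:monotone} equals $p\,\Prob(B>p)$,
where $B$ is the $(K+1)$th smallest of $m$ independent uniform variables.
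The variable $B$ has the beta distribution with parameters $K+1$ and $m-K$.
Its density is log-concave, its mean is $\Pi$,
and its variance is $\Pi(1-\Pi)/(N+1)\le\Pi^2/(K+1)$.
Gr\"unbaum's inequality says that a random variable with a log-concave density
exceeds its mean with probability at least $1/\e$
\citep[Lemma~5.4]{Lovasz/Vempala:2007}.
So $p:=\Pi$ gives the bound $\Pi/\e$.
For $\eta:=(K+1)^{-1/3}$ and $p:=(1-\eta)\Pi$,
Chebyshev's inequality gives $\Prob(B\le p)\le\eta^{-2}/(K+1)=\eta$,
which yields the bound $(1-\eta)^2\Pi$.

\subsection{Proof of Proposition~\ref{prop:Ramsey}}
\label{app:Ramsey}

We use Ramsey's theorem to make the numerical values of the scores useless,
a device found in, e.g., \citet{Moran/etal:1985} and \citet{Correa/etal:2019}.

Fix $\epsilon\in(0,1/N)$.
Let $E\subseteq\R^N$ be the symmetric measurable set of all sequences
that have a permutation on which $P\le\epsilon$.
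Take any $k\ge N$ for which $p_k:=\prod_{i=0}^{N-1}(1-i/k)$ exceeds $N\epsilon$.
By Ramsey's theorem there is $L$ such that,
whenever the $N$-element subsets of an $L$-element set are coloured in two colours,
some $k$-element subset has all its $N$-element subsets of the same colour.

By the Lebesgue density theorem,
$E$ has density 0 (with respect to centred cubes) at almost every point outside $E$.
By Fubini's theorem, we can therefore choose $L$ distinct real numbers
so that every $N$-tuple of distinct chosen numbers
either belongs to $E$ or is a point at which $E$ has density 0.
Among these numbers there is a $k$-element set $W$
such that $E$ contains either all or none of the $N$-tuples of distinct elements of $W$.

The first alternative is impossible.
Indeed, let $Q$ be uniform on $W$.
With probability $p_k$ the $N$ scores are distinct.
In that case, by calibration invariance,
at least one of the $N$ equally likely choices of the test score among them leads to $P\le\epsilon$.
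This would give $Q^N(P\le\epsilon)\ge p_k/N>\epsilon$.

So $E$ has density 0 at all $N$-tuples of distinct elements of $W$.
Let $Q_\eta$ be the uniform distribution on $\bigcup_{x\in W}[x-\eta,x+\eta]$;
its density has finite total variation.
For small $\eta$ these intervals are disjoint,
and with probability $p_k$ the $N$ scores fall into different intervals.
Hence
\[
  \limsup_{\eta\to0}Q_\eta^N(P\le\epsilon)
  \le
  \limsup_{\eta\to0}Q_\eta^N(E)
  \le
  1-p_k.
\]
The supremum in the proposition is thus at least $\epsilon-(1-p_k)$.
It remains to let $k\to\infty$ and then $\epsilon\to1/N$.

\end{document}
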